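\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]
\newenvironment{algorithm}{\begin{alg}\upshape\begin{tabbing}
1234\=5678\=9012\=\kill}{\end{tabbing}\end{alg}}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N_\infty^-(\beta)}
\newcommand{\hl}{h^{\mathrm{lift}}}
\newcommand{\he}{h^{\mathrm{ent}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title[Longest Steps in the Wide Neighborhood]{Longest Steps in the Wide
Neighborhood with $O(\sqrt n\ln(1/\epsilon))$ Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study primal-dual interior-point algorithms for linear optimization that
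take the longest step allowed by the classical wide neighborhood
$\mathcal N_\infty^-$. With one Newton system per iteration, their best known
complexity bound has been $O(n\ln(1/\epsilon))$. We give an explicit search
direction for which an amortized analysis yields $O(\sqrt n\ln(1/\epsilon))$.
The same bound holds when the direction is combined with the entropy based
plane search of Karimi, Luo and Tun\c{c}el, with bounded entropy weight. This
answers the theoretical part of a question of theirs. Without the new
direction, their plane search can need $\Omega(n/\ln n)$ iterations to halve
the duality gap. We also determine the largest relative reduction of the gap
that one deterministic iteration with $r$ back-solves can guarantee in this
neighborhood: it has order $n^{-2^{r-1}/(2^r-1)}$. Hence an unrestricted plane
search can achieve $O(n^{2/3}\ln(1/\epsilon))$ iterations, and
$\log_2\log_2 n+O(1)$ back-solves are necessary and sufficient to guarantee a
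reduction of order $1/\sqrt n$ from every point. All the upper bounds extend
to semidefinite optimization.
\end{abstract}

\maketitle

\section{Introduction}
Primal-dual path-following algorithms for linear programming (LP) perform best
when they may take long steps in a wide neighborhood of the central path. Their
worst-case bounds, however, favor short steps in a narrow neighborhood. In this
paper, we show that the weaker bound is caused neither by the wide neighborhood
nor by the rule of taking the longest step in it. Changing the right-hand side
(RHS) of the Newton system is enough to remove the difference.

We work with the primal-dual pair
\[
\begin{array}{llll}
\text{(P)}&\text{minimize } c^\top x&\text{subject to}& Ax=b,\ x\ge0,\\
\text{(D)}&\text{maximize } b^\top y&\text{subject to}& A^\top y+s=c,\ s\ge0,
\end{array}
\]
where $A\in\R^{m\times n}$ has rank $m$. Let $\mathcal F$ be the set of
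feasible pairs $(x,s)$, and put $\mu:=x^\top s/n$. We write $X:=\Diag(x)$, and
$e$ for the vector of ones. The central path consists of the positive pairs in
$\mathcal F$ with $Xs=\mu e$. For $\beta\in(0,1)$, its \emph{wide neighborhood}
is
\[
\NN:=\{(x,s)\in\mathcal F:\ Xs\ge\gamma\mu e\},\qquad \gamma:=1-\beta .
\]
We include the optimal pairs ($\mu=0$) so that this set is closed; all its
other points are positive. An \emph{$\epsilon$-solution} is a feasible pair
whose gap is at most $\epsilon\in(0,1)$ times the initial gap. Search
directions solve
\begin{equation}\label{newton}
Ad_x=0,\qquad A^\top d_y+d_s=0,\qquad Sd_x+Xd_s=\text{RHS}.
\end{equation}
The matrix of this system is factorized once per iteration, and each RHS then
costs one \emph{back-solve}.

The classical long-step algorithm \cite{KMY,MTY} performs one back-solve and
moves as far as $\NN$ permits. Its bound of $O(n\ln(1/\epsilon))$ iterations is
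still the one quoted for this neighborhood \cite{Wright,JKZ}. Karimi, Luo and
Tun\c{c}el \cite{KLT}, building on \cite{TT}, replaced the usual centering term
by one derived from the primal-dual entropy, with a weight $\eta$. They proved
an $O(n\ln n\ln(1/\epsilon))$ bound for constant $\eta$, and
$O(n\ln(1/\epsilon))$ for a truncated variant. They also found that choosing
$\eta$ and the step size together by a \emph{plane search} saves many
iterations in practice. They closed by asking whether other decompositions of
the RHS, used with a plane search, perform well in wide neighborhoods both in
theory and in computation.

Two lines of work are closest to ours. The first changes the neighborhood.
Sturm and Zhang \cite{SZ} and Ai and Zhang \cite{AZ} obtain
$O(\sqrt n\ln(1/\epsilon))$ iterations in sets that contain a wide neighborhood
but bound an aggregate measure of how far the products $x_js_j$ fall below its
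threshold. That bound is what makes a step of order $1/\sqrt n$ available at
every iterate. It has no counterpart in $\NN$, where one long step can bring
almost all the products to the boundary. The second line keeps the neighborhood
and uses more back-solves. With $r$ of them, Hung and Ye \cite{HY} obtain
$O(n^{(r+1)/(2r)}\ln(1/\epsilon))$ iterations, and Potra \cite{Potra} reaches
$O(\sqrt n\ln(1/\epsilon))$ with $r=\Omega(\ln n)$. The recent algorithm of
\cite{JKZ} needs only $O(\ln(n/\epsilon))$ iterations, but they are of a
different kind: each forms an $n\times n$ projection matrix and solves a
nonlinear equation.

In Section \ref{basic}, we introduce a direction that lifts the smallest
products to a common level, computed from the current point. In Section
\ref{main}, we prove our main result: the long-step algorithm with this
direction takes $O(\sqrt n\ln(1/\epsilon))$ iterations from every point of
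$\NN$, with one back-solve per iteration. A long step may force many short
ones. We show, roughly, that a step of size $\alpha$ can force only
$O(\alpha\sqrt n)$ of them.

Section \ref{plane} treats plane searches. We first obtain the same bound for
the entropy based plane search with the new term added and $\eta$ bounded. For
searches with no restriction, we improve the exponent $\frac12+\frac1{2r}$ of
\cite{HY} to
\[
\theta_r:=\frac12+\frac1{2(2^r-1)}=\frac{2^{r-1}}{2^r-1}
\qquad\Big(\theta_1=1,\ \theta_2=\frac23,\ \theta_3=\frac47,\dots\Big),
\]
and we prove that $\theta_r$ is optimal for a guarantee on a single iteration.
In particular, our main result cannot be obtained from a lower bound on the
step size that is valid throughout $\NN$. In Section \ref{lower}, we show that
the entropy based directions alone can need $\Omega(n/\ln n)$ iterations,
however their parameters are chosen. Section \ref{con} concludes the paper.
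Appendix \ref{sdp} covers semidefinite optimization, and Appendix \ref{proofs}
contains the longer proofs.

\section{Lifted search directions and basic properties}\label{basic}
Products, powers and other functions of vectors are taken componentwise,
$[z]_+:=\max\{z,0\}$, and $\|\cdot\|$ is the 2-norm. For $(x,s)\in\NN$ with
$\mu>0$, let
\[
v:=(xs)^{1/2},\qquad u:=\frac{xs}{\mu},\qquad \sigma:=u-\gamma e\ge0 .
\]
Thus $e^\top u=n$, and $\sigma$ is the slack in the constraints defining $\NN$.
Let $D:=X^{1/2}S^{-1/2}$. For $w\in\R^n$, let $w_p$ be its projection onto the
null space of $AD$, and $w_q:=w-w_p$. The solution of \eqref{newton} with RHS
$vw$ leads to the point
\[
x^+:=x+Dw_p,\qquad s^+:=s+D^{-1}w_q .
\]
The linear map $Rw:=w_p-w_q$ is orthogonal, and expanding $(v+w_p)(v+w_q)$
gives
\begin{equation}\label{prod}
x^+s^+=v^2+vw+\tfrac14\big(w^2-(Rw)^2\big),\qquad n\mu^+=n\mu+v^\top w .
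\end{equation}

For $h$ with $e^\top h=0$, the \emph{step $(\alpha,h)$} is the one given by
$w:=-\alpha v+\mu V^{-1}h$, that is, by the RHS $-\alpha Xs+\mu h$. We measure
$h$ by $\|h\|_u:=\big(\sum_j h_j^2/u_j\big)^{1/2}$.

\begin{lemma}\label{L:step}
The step $(\alpha,h)$ gives $\mu^+=(1-\alpha)\mu$ and
\[
\frac{x^+s^+}{\mu}\ge(1-\alpha)u+h-E,\qquad\text{where } E\ge0,\quad
e^\top E=\tfrac14\big(\alpha^2n+\|h\|_u^2\big).
\]
\end{lemma}
\begin{proof}
Apply \eqref{prod} with $E:=(Rw)^2/(4\mu)$. Since $e^\top h=0$, we have
$v^\top w=-\alpha n\mu$ and $\|Rw\|^2=\|w\|^2=\mu(\alpha^2n+\|h\|_u^2)$.
\end{proof}

We call $h$ a \emph{centering vector} if $e^\top h=0$ and $h_j\ge0$ whenever
$u_j\le1$. The classical example is $e-u$. The directions of \cite{KLT} give
the steps $(\alpha,\alpha\eta\he)$ with $\eta\ge0$, where
\[
\he:=u(\delta e-\ln u),\qquad \delta:=\frac1n\sum_{j=1}^nu_j\ln u_j .
\]
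As $\delta\ge0$ by Jensen's inequality, $\he$ is also a centering vector.

To construct the new direction, define the \emph{level}
\begin{equation}\label{level}
\ell:=\max\Big\{\lambda\in(0,\beta/2]:\
\big\|[\lambda e-\sigma]_+\big\|^2\le\tfrac14\beta\gamma\lambda\Big\}.
\end{equation}
The value $\lambda=\beta\gamma/(4n)$ qualifies, so $\ell$ is well defined. If
$\ell<\beta/2$, then equality holds in \eqref{level} at $\lambda=\ell$. Since
the constraint is piecewise quadratic, $\ell$ can be found in $O(n)$ operations
once $\sigma$ is sorted. Let
\begin{equation}\label{lift}
g:=[\ell e-\sigma]_+,\qquad \alpha_0:=\sqrt{\frac{\ell}{2n}},\qquad
\hl:=\frac{g-\nu[u-e]_+}{\alpha_0},
\end{equation}
where $\nu:=e^\top g/e^\top[u-e]_+$, or $\nu:=0$ if $g=0$. Note that
$\alpha_0\le\frac12\sqrt{\beta/n}\le\frac12$. The vector $g$ raises every slack
below $\ell$ up to $\ell$, and the second term takes the same total from the
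products above the average.

Raising only the small products is a known idea; see the targets of
\cite{JRTV}, the correctors of \cite{Gondzio}, and the positive part of the RHS
in \cite{AZ}. What matters here is the choice \eqref{level} of the level,
together with the weight $1/\alpha_0$.

\begin{lemma}\label{L:size}
$\hl$ is a centering vector, $\nu\le\frac12$, and $\|\hl\|_u\le\sqrt n$.
\end{lemma}
\begin{proof}
Assume $g\ne0$, and let $k$ be the size of its support. On the support,
$1-u_j=\beta-\sigma_j\ge\max\{\beta/2,\,2g_j\}$. Hence
$Z:=e^\top[u-e]_+=e^\top[e-u]_+$ satisfies $Z\ge k\beta/2$ and
$Z\ge2e^\top g$. The first two claims follow. Since $(u_j-1)^2/u_j\le u_j-1$
for $u_j\ge1$,
\[
\big\|\nu[u-e]_+\big\|_u^2\le\nu^2Z=\frac{(e^\top g)^2}{Z}
\le\frac{2\|g\|^2}{\beta}.
\]
The two terms of $\hl$ have disjoint supports, so
\[
\alpha_0^2\|\hl\|_u^2\le\Big(\frac1\gamma+\frac2\beta\Big)\|g\|^2
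\le\frac{2\|g\|^2}{\beta\gamma}\le\frac\ell2=\alpha_0^2n. \qedhere
\]
\end{proof}

\begin{lemma}\label{L:feas}
For every $\alpha\in[0,\alpha_0]$, the step $(\alpha,\alpha\hl)$ ends in $\NN$.
\end{lemma}
\begin{proof}
Write $\alpha=t\alpha_0$ with $t\in[0,1]$. By Lemmas \ref{L:step} and
\ref{L:size},
\[
\frac{x^+s^+-\gamma\mu^+e}{\mu}\ge z-E,\qquad
z:=(1-\alpha)\sigma+t\big(g-\nu[u-e]_+\big),\qquad e^\top E\le\frac{t^2\ell}4 .
\]
If $u_j\le1$, then $z_j\ge\frac t2(\sigma_j+g_j)\ge t\ell/2$. If $u_j>1$, then
$z_j\ge\frac12\sigma_j-\frac12(u_j-1)=\beta/2\ge t\ell/2$. Thus
$x^+s^+\ge\gamma\mu^+e>0$ for all $t\in[0,1]$. By continuity in $t$, both $x^+$
and $s^+$ stay positive.
\end{proof}

\section{Iteration Complexity Analysis for the Long-Step Algorithm}\label{main}
The following algorithm differs from the classical one only in its RHS.

\begin{algorithm}\label{A:line}
Input: $(A,b,c,\beta,\epsilon)$ and $(x,s)\in\NN$ with $\mu=\mu_0$.\\
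while $\mu>\epsilon\mu_0$\+\\
compute $\hl$ by \eqref{level} and \eqref{lift},\\
solve \eqref{newton} with the RHS $-Xs+\mu\hl$,\\
$\alpha^*:=\max\{\alpha:\ (x+\alpha d_x,\,s+\alpha d_s)\in\NN\}$,\\
$(x,s)\leftarrow(x+\alpha^*d_x,\,s+\alpha^*d_s)$\-\\
end $\{$while$\}$.
\end{algorithm}

Lemma \ref{L:feas} gives $\alpha^*\ge\alpha_0$, but $\alpha_0$ has order $1/n$
when a constant fraction of the slacks vanish. To bound how often short steps
occur, we use a potential function that the algorithm never evaluates. For
$z\in\R^n_+$ with entries $z_{(1)}\le\dots\le z_{(n)}$, let
\[
\Phi(z):=\sum_{i=1}^n\omega_i\,\phi(z_{(i)}),\qquad
\omega_i:=\sqrt i-\sqrt{i-1},\qquad
\phi(t):=\big[\sqrt{\beta/2}-\sqrt t\,\big]_+ .
\]
This is a Lorentz $\ell_{2,1}$-norm of the vector $\phi(z)$. The weights are
decreasing, $\omega_i\le1/\sqrt i$, and $\phi$ is convex and nonincreasing.
Also $0\le\Phi\le\sqrt{\beta n/2}$. The next two lemmas show that lifting
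lowers $\Phi$ by a constant when $\ell<\beta/2$, and that losing a total slack
of $\kappa^2$ raises $\Phi$ by only $O(\kappa)$.

\begin{lemma}\label{L:gain}
If $\ell<\beta/2$, then
$\Phi(\sigma+g)\le\Phi(\sigma)-\frac14\sqrt{\beta\gamma}$.
\end{lemma}
\begin{proof}
Order the indices so that $\sigma$ is nondecreasing. Then
$\sigma+g=\max\{\sigma,\ell e\}$ is nondecreasing and $g$ is nonincreasing.
With $g_{n+1}:=0$,
\[
\Phi(\sigma)-\Phi(\sigma+g)
=\sum_i\omega_i\big[\sqrt\ell-\sqrt{\sigma_i}\,\big]_+
\ge\sum_i\frac{\omega_ig_i}{2\sqrt\ell}
=\sum_k\frac{(g_k-g_{k+1})\sqrt k}{2\sqrt\ell}\ge\frac{\|g\|}{2\sqrt\ell}.
\]
The last step is the triangle inequality for
$g=\sum_k(g_k-g_{k+1})(e_1+\dots+e_k)$. Finally,
$\|g\|=\frac12\sqrt{\beta\gamma\ell}$ because $\ell<\beta/2$.
\end{proof}

\begin{lemma}\label{L:loss}
Let $z,z'\in\R^n_+$ and $\kappa>0$. Suppose that
\begin{equation}\label{partial}
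\sum_{i\le k}z'_{(i)}\ge\sum_{i\le k}z_{(i)}-\kappa^2\qquad(k=1,\dots,n),
\end{equation}
as is the case when $e^\top[z-z']_+\le\kappa^2$. Then
$\Phi(z')\le\Phi(z)+(1+\sqrt2)\kappa$.
\end{lemma}
\begin{proof}
We may assume that both vectors are nondecreasing. Let $k_0$ be the largest $k$
with $kz'_k\le\kappa^2$, or $0$ if there is none. Then
$\sum_{i\le k_0}z'_i\le\kappa^2$, and so $\sum_{i\le k_0}z_i\le2\kappa^2$.

For $i\le k_0$ we use $\phi(z_i')-\phi(z_i)\le\phi(0)-\phi(z_i)\le\sqrt{z_i}$.
If $k_0\ge1$, then Chebyshev's sum inequality for oppositely ordered sequences
and the Cauchy--Schwarz inequality give
\[
\sum_{i\le k_0}\omega_i\sqrt{z_i}
\le\frac{\sqrt{k_0}}{k_0}\sum_{i\le k_0}\sqrt{z_i}
\le\Big(\sum_{i\le k_0}z_i\Big)^{1/2}\le\sqrt2\,\kappa .
\]

For $i>k_0$ we have $iz_i'>\kappa^2$. Put $\lambda_i:=-\omega_i\phi'(z'_i)$,
where $\phi'$ is the right derivative. These numbers are nonnegative and
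nonincreasing, and $\lambda_i\le1/(2\sqrt{iz_i'})\le1/(2\kappa)$. By convexity,
$\omega_i(\phi(z_i')-\phi(z_i))\le\lambda_i(z_i-z_i')$. For every $k>k_0$,
\[
\sum_{k_0<i\le k}(z_i-z_i')\le\kappa^2+\sum_{i\le k_0}z_i'\le2\kappa^2 .
\]
Summation by parts now gives $\sum_{i>k_0}\lambda_i(z_i-z_i')\le\kappa$. Adding
the two estimates proves the lemma.
\end{proof}

We state the analysis for a class of steps large enough to include the plane
searches of the next section.

\begin{definition}
Let $\Gamma\ge1$. A step $(\alpha,h)$ is \emph{long} if
$\alpha\ge\frac12\sqrt{\beta/n}$. It is \emph{$\Gamma$-admissible} if
\begin{enumerate}
\item it ends in $\NN$;
\item $h$ is a centering vector and $\|h\|_u\le\Gamma\alpha\sqrt n$;
\item it is long, or else $\alpha\ge\alpha_0$ and $h_j\ge g_j$ whenever
$u_j\le1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{L:amort}
Every $\Gamma$-admissible step with $\alpha<1$ satisfies
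\[
\Phi(\sigma^+)\le\Phi(\sigma)-\tfrac14\sqrt{\beta\gamma}
+5\Gamma\alpha\sqrt{n/\beta}.
\]
\end{lemma}
\begin{proof}
Let $\hat g:=0$ if the step is long, and $\hat g:=g$ otherwise. We claim that
\begin{equation}\label{claim}
\Phi(\sigma^+)\le\Phi(\sigma+\hat g)+\tfrac92\,\Gamma\alpha\sqrt{n/\beta}.
\end{equation}
For $\alpha>\frac12$ this follows from $0\le\Phi\le\sqrt{n/2}$. Let
$\alpha\le\frac12$, and put
\[
z:=\min\{\sigma+\hat g,\ \tfrac\beta2e\},\qquad
\tilde\sigma:=\sigma+\frac{h}{1-\alpha}.
\]
Then $\Phi(z)=\Phi(\sigma+\hat g)$, and $\sigma^+\ge\tilde\sigma-2E$ by Lemma
\ref{L:step}. If $u_j\le1$, then $h_j\ge\hat g_j\ge0$, so
$\tilde\sigma_j\ge z_j$. If $u_j>1$, then $\sigma_j-\beta/2\ge\beta u_j/2$, so
\[
z_j-\tilde\sigma_j\le2|h_j|-\frac{\beta u_j}2\le\frac{2h_j^2}{\beta u_j}.
\]
Therefore,
\begin{equation}\label{total}
e^\top[z-\sigma^+]_+\le e^\top[z-\tilde\sigma]_++2e^\top E
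\le\frac{2\|h\|_u^2}{\beta}+\frac{\alpha^2n+\|h\|_u^2}2
\le\frac{3\Gamma^2\alpha^2n}{\beta}.
\end{equation}
Since $(1+\sqrt2)\sqrt3<\frac92$, Lemma \ref{L:loss} gives \eqref{claim}.

If the step is long, then $\frac14\sqrt{\beta\gamma}\le\frac12\alpha\sqrt n$,
and the lemma follows from \eqref{claim}. Otherwise
$\alpha_0\le\alpha<\frac12\sqrt{\beta/n}$. This means that $\ell<\beta/2$, so
we can combine \eqref{claim} with Lemma \ref{L:gain}.
\end{proof}

\begin{theorem}\label{T:main}
From every point of $\NN$, every algorithm that takes $\Gamma$-admissible steps
reaches an $\epsilon$-solution in at most
\[
1+\sqrt{\frac n{1-\beta}}\,
\Big(3+\frac{20\,\Gamma}{\beta}\ln\frac1\epsilon\Big)
\]
iterations. Algorithm \ref{A:line} satisfies this bound with $\Gamma=1$.
\end{theorem}
\begin{proof}
Suppose that $\mu>\epsilon\mu_0$ after $T$ steps. Each step multiplies $\mu$ by
$1-\alpha\le\exp(-\alpha)$, so the step sizes add up to less than
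$\ln(1/\epsilon)$. Summing Lemma \ref{L:amort} over these steps gives
\[
\tfrac14\sqrt{\beta\gamma}\;T
\le\sqrt{\beta n/2}+5\Gamma\sqrt{n/\beta}\,\ln(1/\epsilon),
\]
which implies the bound. In Algorithm \ref{A:line}, $h=\alpha^*\hl$ and
$\alpha^*\ge\alpha_0$ by Lemma \ref{L:feas}. Hence $h_j\ge g_j$ whenever
$u_j\le1$, and the step is $1$-admissible by Lemma \ref{L:size}.
\end{proof}

\begin{remark}
By Lemma \ref{L:feas}, the theorem also holds if $\alpha^*$ is the largest step
for which the whole segment lies in $\NN$. Our upper bounds use only
\eqref{prod} and the orthogonality of $R$. They therefore apply to the
homogeneous self-dual embedding \cite{YTM}, which supplies a starting point.
\end{remark}

\section{Plane Search Algorithms}\label{plane}

\subsection{Plane search with bounded entropy weight}
Fix $\Gamma\ge1$, and at each iterate let $\bar\eta:=\Gamma\sqrt n/\|\he\|_u$
(with $\bar\eta:=0$ if $\he=0$). The condition $\eta\le\bar\eta$ says that the
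entropic part of the scaled RHS is at most $\Gamma$ times as long as its
affine-scaling part. The next algorithm runs the plane search of \cite{KLT}
under this condition, and adds the lift only if the resulting step is not long.

\begin{algorithm}\label{A:plane}
Input: $(A,b,c,\beta,\Gamma,\epsilon)$ and $(x,s)\in\NN$ with $\mu=\mu_0$.\\
while $\mu>\epsilon\mu_0$\+\\
maximize $\alpha$ over the steps $(\alpha,\alpha\eta\he)$,
$\eta\in[0,\bar\eta]$, that end in $\NN$,\\
if $\alpha<\frac12\sqrt{\beta/n}$, repeat the search with the steps
$(\alpha,\alpha(\hl+\eta\he))$,\\
take the step found by the last search\-\\
end $\{$while$\}$.
\end{algorithm}

\begin{corollary}
Algorithm \ref{A:plane} uses at most three back-solves per iteration and
satisfies the bound of Theorem \ref{T:main} with $\Gamma+1$ in place of
$\Gamma$.
\end{corollary}
\begin{proof}
The back-solves are those for $-Xs$, $\he$ and $\hl$. A step accepted from the
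first search is long. The second search gives $\alpha\ge\alpha_0$, since
$\eta=0$ is allowed. As $\he$ is a centering vector, either step is
$(\Gamma+1)$-admissible by Lemma \ref{L:size}.
\end{proof}

If the first search is omitted, the bound is unchanged and two back-solves
suffice. The searches also need not be exact: the second one may return any
feasible pair with $\alpha\ge\alpha_0$.

\subsection{Unrestricted plane and subspace searches}
An unrestricted search may pick a large centering term to gain very little in
$\alpha$, and then Lemma \ref{L:amort} does not apply. To cover such searches,
we look for a reduction of the gap that is available at every point of $\NN$.
Given $r\ge1$, define the scaled RHS vectors
\begin{equation}\label{corr}
w^1:=\alpha V^{-1}\big(\tfrac\mu2e-v^2\big),\qquad
w^{k+1}:=2^{k-2}\,V^{-1}(Rw^k)^2\quad(k=1,\dots,r-1).
\end{equation}
Each costs one back-solve. The correctors of Mehrotra \cite{Mehrotra} and of
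higher-order methods cancel the terms of a Taylor series one by one. Because
$\NN$ bounds the products only from below, we can instead overcompensate, so
that all the cross terms are covered as well. As a result, $w^k$ is
proportional to $\alpha^{2^{k-1}}$ rather than to $\alpha^k$.

\begin{theorem}\label{T:corr}
Let $(x,s)\in\NN$ with $\mu>0$, and let $\alpha:=\beta\gamma n^{-\theta_r}$ in
\eqref{corr}. Then $w:=w^1+\dots+w^r$ leads to a point of $\NN$ with
$\mu^+\le\big(1-\frac14\beta\gamma n^{-\theta_r}\big)\mu$.
\end{theorem}
\begin{proof} See Appendix \ref{proofs}. \end{proof}

\begin{corollary}\label{C:corr}
Suppose that each iteration minimizes the gap over the points of $\NN$ given by
a subspace of scaled RHS vectors containing $w$. Then an $\epsilon$-solution is
reached in $\big\lceil\frac4{\beta\gamma}n^{\theta_r}\ln\frac1\epsilon\big\rceil$
iterations. In particular, for fixed $\beta$:
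\begin{enumerate}
\item the exact search in the plane spanned by $w^1$ and $w^2$ takes
$O(n^{2/3}\ln(1/\epsilon))$ iterations, each with two back-solves;
\item for $n\ge2$ and $r=\lceil\log_2(1+\log_2n)\rceil$, the exact search in any
plane containing $w$ takes $O(\sqrt n\ln(1/\epsilon))$ iterations.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{T:corr} at each iteration. In (2), $2^r-1\ge\log_2n$, so
$n^{\theta_r}\le\sqrt{2n}$.
\end{proof}

Next, we show that the exponent in Theorem \ref{T:corr} cannot be improved. An
\emph{$r$-solve rule} is any deterministic procedure that chooses
$w^1,\dots,w^r\in\R^n$ in turn, using only $\beta$, $(x,s)$, and the
projections $w^i_p,w^i_q$ of its earlier choices. A point is \emph{reachable}
if
\[
x^+\in x+D\operatorname{span}\{w^1_p,\dots,w^r_p\},\qquad
s^+\in s+D^{-1}\operatorname{span}\{w^1_q,\dots,w^r_q\}.
\]
This covers the directions of \cite{KLT,AZ,HY,Mehrotra,Gondzio}, with any
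subspace search and with separate primal and dual step sizes.

\begin{theorem}\label{T:opt}
Let $\beta\in(0,1)$, and let $n$ and $r$ satisfy
$700\,n^{-\theta_r}\le n^{-1/2}$. For every $r$-solve rule, there are an LP with
$n$ variables and a point $(x,s)\in\NN$ with $\mu>0$ such that every reachable
point of $\NN$ has $\mu^+\ge(1-700\,n^{-\theta_r})\mu$.
\end{theorem}
\begin{proof} See Appendix \ref{proofs}. \end{proof}

For fixed $r$, the hypothesis holds for all large $n$. Moreover, a rule that
guarantees a relative reduction of $c_1/\sqrt n$ from every point, for a
constant $c_1\in(0,1]$, must have $700\,n^{1/2-\theta_r}\ge c_1$. This gives
$r\ge\log_2\log_2n-O(1)$, which matches Corollary \ref{C:corr}(2) up to an
additive constant.

\section{Worst-Case Behaviour of the Entropic Direction Family}\label{lower}
One might hope that an amortized analysis would also improve the bounds of
\cite{KLT} with no change to their directions. We show that it can gain at most
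logarithmic factors. For a continuous, strictly increasing function
$\psi:(0,\infty)\to\R$, let
\[
h^\psi:=u\big(\bar\psi e-\psi(u)\big),\qquad
\bar\psi:=\frac1n\sum_{j=1}^nu_j\psi(u_j).
\]
The choice $\psi=\ln$ gives $\he$, and $\psi(t)=-1/t$ gives the classical
vector $e-u$.

\begin{theorem}\label{T:ent}
Fix $\beta$ and $\psi$. For infinitely many $n$, there are an LP with $n$
variables and a starting point in $\NN$ with the following property. Every
sequence of steps $(\alpha,zh^\psi)$ whose iterates lie in $\NN$, with
$\alpha,z\ge0$ chosen freely at each iteration, needs $\Omega(n/\ln n)$ steps
to halve the duality gap.
\end{theorem}
\begin{proof} See Appendix \ref{proofs}. \end{proof}

The theorem applies in particular to the exact plane search of \cite{KLT}. From
the same point, Algorithms \ref{A:line} and \ref{A:plane} halve the gap in
$O(\sqrt n)$ iterations, and the plane search of Corollary \ref{C:corr}(1) does
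so in $O(n^{2/3})$. The starting point is not on the central path. This is
unavoidable in a statement about all step rules, since from a central point the
short-step algorithm is among the sequences allowed for $\psi(t)=-1/t$. Earlier
lower bounds include order $n^{1/3}$ for long-step algorithms \cite{TY}, and
order $n^{a}$ for every $a<1/2$ for a predictor-corrector algorithm \cite{MT}.

\section{Conclusion}\label{con}
We showed that longest steps in $\NN$, with one Newton system per iteration,
achieve the iteration complexity of short-step methods. The additional work is
essentially one sort of $n$ numbers per iteration. For the question raised in
\cite{KLT}, the entropic plane search alone is nearly linear in $n$ in the worst
case, while adding the lift and bounding $\eta$ gives
$O(\sqrt n\ln(1/\epsilon))$. We also determined, up to a constant factor, the
progress that one iteration with $r$ back-solves can guarantee.

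We have not performed computational experiments. Algorithm \ref{A:plane}
follows the exact plane search of \cite{KLT} for as long as that search returns
$\eta\le\bar\eta$ and $\alpha\ge\frac12\sqrt{\beta/n}$, but the practical effect
of the lift remains to be measured. We also leave open whether the bound on
$\eta$ can be removed from that algorithm, and whether Theorem \ref{T:opt} holds
for randomized rules.

\appendix

\section{Extension to Semidefinite Optimization}\label{sdp}
Consider a primal-dual pair of semidefinite programs in $n\times n$ matrices.
For a strictly feasible pair $(X,S)$, let $\mu:=\tr(XS)/n$, and let $u$ be the
vector of eigenvalues of $XS/\mu$. The wide neighborhood is again defined by
$u\ge\gamma e$. The known bound for the long-step algorithm in it is
$O(n\ln(1/\epsilon))$ \cite{MZ}; the neighborhood of \cite{AZ} was extended to
this setting in \cite{LT}.

After Nesterov--Todd scaling \cite{NT}, we may assume that $X=S=V=\Diag(v)$. A
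back-solve splits a symmetric matrix $W$ into feasible primal and dual
directions $W_p$ and $W_q$ with $W_p+W_q=W$ and $\tr(W_pW_q)=0$. Put
$RW:=W_p-W_q$, $X^+:=V+W_p$ and $S^+:=V+W_q$. The step $(\alpha,h)$ is the one
with $W=\Diag(w)$. In \eqref{corr}, we take $W^1:=\Diag(w^1)$ and define
$W^{k+1}$ by $\frac12(VW^{k+1}+W^{k+1}V)=2^{k-2}(RW^k)^2$.

\begin{theorem}
With these definitions, Theorems \ref{T:main} and \ref{T:corr} and their
corollaries hold for semidefinite optimization, with the same constants.
\end{theorem}
\begin{proof}
The symmetric part $G$ of $X^+S^+$ satisfies the analogue of \eqref{prod}:
\[
G=V^2+\tfrac12(VW+WV)+\tfrac14\big(W^2-(RW)^2\big),\qquad
\tr G=n\mu+\tr(VW).
\]
Thus Lemma \ref{L:step} holds in the form
$G/\mu\succeq\Diag((1-\alpha)u+h)-E$, where $E\succeq0$ and
$\tr E=\frac14(\alpha^2n+\|h\|_u^2)$.

We use a standard argument of Ky Fan. If $X^+,S^+\succ0$, then $X^+S^+$ has real
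eigenvalues, so it has a real triangular Schur form with nondecreasing diagonal.
The sum of its $k$ smallest eigenvalues therefore equals $\tr(\Pi G)$ for an
orthogonal projection $\Pi$ of rank $k$. Consequently, if
$G\succeq\Diag(z)-F$ with $F\succeq0$, this sum is at least
$\sum_{i\le k}z_{(i)}-\tr F$. In particular,
$\lambda_{\min}(X^+S^+)\ge\lambda_{\min}(G)$.

Since $E\preceq(\tr E)I$, the proof of Lemma \ref{L:feas} gives
$G\succeq\gamma\mu^+I\succ0$ along the whole segment. Hence $X^+S^+$ is never
singular there, both factors remain positive definite, and that lemma holds. In
the proof of Lemma \ref{L:amort}, we get
$G/\mu^+-\gamma I\succeq\Diag(z)-F$ with $F:=\Diag([z-\tilde\sigma]_+)+2E$. The
trace of $F$ is bounded in \eqref{total}. This gives \eqref{partial} for
$z'=\sigma^+$, which is all that Lemma \ref{L:loss} requires. The remaining
lemmas concern only the vector $u$.

The proof of Theorem \ref{T:corr} carries over with Frobenius norms and the
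semidefinite order. Indeed, the equation for $W^{k+1}$ divides each entry of its
RHS by $(v_i+v_j)/2\ge\sqrt{\gamma\mu}$. Also, symmetric matrices $Y_k$ satisfy
$(\sum_kY_k)^2\preceq\sum_k2^kY_k^2$, because
$\|\sum_kY_kz\|^2\le\sum_k2^k\|Y_kz\|^2$ for every vector $z$.
\end{proof}

\section{Proofs of some theorems}\label{proofs}

\begin{proof}[\bf Proof of Theorem \ref{T:corr}]
By scaling, assume that $\mu=1$, so $v\ge\sqrt\gamma\,e$. Put
\[
a:=\frac{\alpha\sqrt n}{2\gamma}=\frac\beta2\,n^{-1/(2(2^r-1))}<\frac12 .
\]
We have $\|w^1\|^2=\alpha^2\sum_j1/(4u_j)\le\gamma a^2$ and
$\|w^{k+1}\|\le2^{k-2}\|w^k\|^2/\sqrt\gamma$. By induction,
\[
\|w^k\|\le2^{1-k}\sqrt\gamma\,a^{2^{k-1}},\qquad
\varepsilon_k:=2^{k-2}\|w^k\|^2\le2^{-k}\gamma a^{2^k}.
\]
Thus $\|w\|<2a\sqrt\gamma<\sqrt\gamma$, which gives $x^+,s^+>0$. Since
$v^\top w^1=-\alpha n/2$ and $v^\top w^{k+1}=\varepsilon_k$, \eqref{prod} yields
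\[
\mu^+\le1-\frac\alpha2+\frac{\gamma a^2}n
=1-\frac\alpha2+\frac{\alpha^2}{4\gamma}
\le1-\frac\alpha2+\frac{\alpha\beta}4\le1-\frac\alpha4 .
\]

By the Cauchy--Schwarz inequality and $\sum_k2^{-k}\le1$,
\[
\tfrac14(Rw)^2\le\sum_{k=1}^r2^{k-2}(Rw^k)^2
\le v(w^2+\dots+w^r)+\varepsilon_re .
\]
Moreover,
$\varepsilon_r\le\frac12\gamma a^{2^r}=\frac14\alpha\sqrt n\,a^{2^r-1}
\le\alpha\beta/8$. Substituting in \eqref{prod}, we obtain
\[
x_j^+s_j^+\ge v_j^2+v_jw_j^1-\varepsilon_r
\ge(1-\alpha)\gamma+\frac\alpha2-\frac{\alpha\beta}8
=\gamma\Big(1-\frac\alpha2\Big)+\frac{3\alpha\beta}8\ge\gamma\mu^+ . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:opt}]
We use a resisting oracle, in the sense of \cite{NY}. Choose $u\ge\gamma e$ with
$e^\top u=n$ such that $B:=\{j:u_j=\gamma\}$ has at least $n/2$ elements. Let
$x=s=v:=u^{1/2}$, so that $\mu=1$ and $D=I$. Put
\[
\varepsilon:=\sqrt{8r/n},\qquad q:=(3\varepsilon)^{1/(2^r-1)} .
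\]
Since $72r\le72^{2^r-1}$ and $81\sqrt{72}<700$, the hypothesis gives
\begin{equation}\label{q}
81q\le700\,n^{1/2-\theta_r}\le1 .
\end{equation}
In particular, $3\varepsilon<1$ and $n>72r$.

\emph{Construction.} We build orthonormal vectors $f_1,f_1',\dots,f_r,f_r'$ as
the rule runs. Given $w^k$, choose a unit vector $f_k$, orthogonal to the
earlier ones, such that
\[
w^k\in H_k:=\operatorname{span}\{f_1,f_1',\dots,f_{k-1},f_{k-1}',f_k\}.
\]
The squared norms of the projections of $e_1,\dots,e_n$ onto $H_k$ add up to
$2k-1$. As $|B|-1\ge n/4$, there are two distinct indices $j_k,j_k'\in B$ whose
projections have norm at most $\varepsilon$. Let
$d_k:=(e_{j_k}-e_{j_k'})/\sqrt2$, and let $f_k'$ be the normalized projection of
$d_k$ onto $H_k^\perp$. The sine of the angle between $d_k$ and $f_k'$ is at
most $\sqrt2\varepsilon$, so $\|f_k'-d_k\|\le2\varepsilon$. We answer the query
as if $R$ exchanged $f_i$ and $f_i'$ for all $i\le k$.

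At the end, let $A$ have the rows $(f_i-f_i')^\top$, and put $b:=Av$ and $c:=v$.
Then $(x,s)\in\NN$ and $R=I-A^\top A$ does exchange $f_i$ and $f_i'$. So the
rule makes these same queries on this LP.

\emph{A recursion.} Take a reachable point of $\NN$ with $\alpha:=1-\mu^+>0$. It
is given by a vector $w$ of the form
\[
w=\sum_i(a_if_i+a_i'f_i'),\qquad Rw=\sum_i(a_if_i'+a_i'f_i).
\]
Let $\rho_k:=\big(\sum_{i>k}(a_i^2+a_i'^2)\big)^{1/2}$ and
$\Delta_k:=\rho_k+3\varepsilon\rho_0$ for $k=0,\dots,r$. Then $\rho_0=\|w\|$,
and \eqref{prod} gives $\alpha\le\rho_0/\sqrt n\le\Delta_k/8$.

Fix $k\ge1$ and $j\in\{j_k,j_k'\}$. The component of $w$ in $H_k$ contributes at
most $\varepsilon\rho_0$ to $|w_j|$, and the terms with $i>k$ contribute at most
$\rho_k$. Replacing $f_k'$ by $d_k$ changes $w_j$ by at most
$2\varepsilon\rho_0$. The same holds for $Rw$, so
\[
|w_j-a_k'(d_k)_j|\le\Delta_k,\qquad |(Rw)_j-a_k(d_k)_j|\le\Delta_k .
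\]
Choose $j$ so that $a_k'(d_k)_j\le0$. Then $w_j\le\Delta_k-|a_k'|/\sqrt2$. Since
the new point is in $\NN$,
\[
2\sqrt\gamma+w_j=x_j^++s_j^+\ge0,\qquad
(2\sqrt\gamma+w_j)^2\ge4\gamma(1-\alpha)+(Rw)_j^2 .
\]
It follows that $w_j\ge-2\alpha\ge-\Delta_k/4$ and
$(Rw)_j^2\le\frac92\Delta_k+\Delta_k^2$. Hence
$|a_k'|\le\frac54\sqrt2\,\Delta_k$ and
$|a_k|\le2\sqrt2\,\Delta_k+3\sqrt{\Delta_k}$, and therefore
\begin{equation}\label{rec}
\Delta_{k-1}\le\Delta_k+|a_k|+|a_k'|\le6\Delta_k+3\sqrt{\Delta_k}.
\end{equation}

\emph{Solving the recursion.} Let $\Delta_k^*:=81q^{2^k}$. These numbers are at
most $1$ by \eqref{q}. They satisfy $\Delta^*_{k-1}=9\sqrt{\Delta_k^*}$ and
$\Delta_r^*=3\varepsilon\Delta_0^*$. Suppose that
$\lambda:=\rho_0/\Delta_0^*>1$. We have
$\Delta_r=3\varepsilon\rho_0=\lambda\Delta_r^*$. Whenever
$\Delta_k\le\lambda\Delta_k^*$, \eqref{rec} gives
\[
\Delta_{k-1}\le(6\lambda+3\sqrt\lambda)\sqrt{\Delta_k^*}
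<\lambda\Delta_{k-1}^* .
\]
Thus $\rho_0\le\Delta_0<\lambda\Delta_0^*=\rho_0$, a contradiction. So
$\rho_0\le81q$, and \eqref{q} gives
$\alpha\le\rho_0/\sqrt n\le700\,n^{-\theta_r}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:ent}]
We build an LP in which one variable $x_0$ must oscillate about $M$ times, while
the centering terms can multiply $x_0s_0$ only by a bounded factor in total. As
in \cite{DNT,MT}, many identical coordinates are used to steer the iterates.

\emph{Constants.} Let $C:=1+\psi(8)-\psi(\gamma)$. Choose $t_0\in(0,\frac12]$
such that
\[
\exp(Ct_0)\le2,\qquad \frac{\gamma\exp(Ct_0)}{1-t_0}\le1-\frac\beta2 .
\]
Let $c_1:=\min\{1,\frac\gamma3(\psi(1)-\psi(1-\frac\beta2))\}>0$, and choose an
integer $Q\ge2$ with $(1-1/Q)^2>\exp(-c_1t_0)$. For a large integer $M$, put
\[
K:=\big\lceil13\sqrt{1+\ln M}\,\big\rceil,\qquad N:=(QKM)^2,\qquad
n:=2N+2M+1=\Theta(M^2\ln M).
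\]

\emph{The instance.} The variables are $x_j$ for $j$ in two disjoint sets $J$
and $J'$ of size $N$, then $\xi_i,\xi_i'$ for $i=1,\dots,M$, and $x_0$. We
minimize $(1+\beta)\sum_{j\in J}x_j+\sum_iKi\,\xi_i$. The equality constraints
fix
\[
x_j+\frac1{\sqrt N}\sum_i\xi_i\ \ (j\in J),\qquad x_j\ \ (j\in J'),\qquad
\xi_i+\xi_i',\qquad x_0+\sum_i(-1)^i\xi_i
\]
at their values at the starting point given below. Let $\zeta_i,\zeta_i'$ be the
dual slacks of $\xi_i,\xi_i'$. Eliminating $y$, the dual equations become
\begin{equation}\label{dual}
\zeta_i-\zeta_i'=Ki-\tau+(-1)^is_0\quad(i=1,\dots,M),\qquad
\tau:=\frac1{\sqrt N}\sum_{j\in J}(1+\beta-s_j).
\end{equation}
We start from $(x_j,s_j)=(1,1+\beta)$ on $J$, $(x_j,s_j)=(1,\gamma)$ on $J'$,
and $(x_0,s_0)=(K,1/K)$. We take $\xi_i'=K-\xi_i$, $\zeta_i=1/\xi_i$ and
$\zeta_i'=1/\xi_i'$, where $\xi_i\in(0,K)$ is the unique value satisfying
\eqref{dual} with $\tau=0$. This point has $\mu=1$ and lies in $\NN$. By
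symmetry, the coordinates in $J$ remain equal to each other, as do those in
$J'$. We denote their common values by the subscripts $J$ and $J'$.

\emph{Bounds on the products.} Consider a sequence of steps that halves the gap.
Join the iterates by segments, and let the step $(\alpha,zh^\psi)$ take
\emph{time} $\alpha+z$. At time $t$ we have $\mu\ge1-t$, so this path lasts at
least until time $t_0$. We cut it there, shortening the last step if necessary.

Since $\sqrt{x_js_j}$ is concave on a segment and the original iterates lie in
$\NN$, at a fraction $\lambda$ of a step it is at least
$\sqrt{\gamma\mu}\,(1-\lambda\alpha)$, with $\mu$ taken at the start of the
step. Hence all products are at least $\gamma(1-t_0)^2\ge\gamma/4$ on the path.

In a step, the relative changes of $x_j$ and $s_j$ add up to
\[
\chi_j:=-\alpha+z\big(\bar\psi-\psi(u_j)\big).
\]
So a fraction $\lambda$ of the step multiplies $x_js_j$ by at most
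$\exp(\lambda\chi_j)$. If $u\le8e$, then $|\chi_j|\le C(\alpha+z)$. By induction
over the steps, no product exceeds $\exp(Ct_0)\le2$ times its initial value, and
$u\le8e$ throughout. In particular, all products outside $J\cup J'$ are at most
$2$, and $u_{J'}\le1-\beta/2$.

\emph{The parameter $\tau$ passes $KM$.} Since $e^\top u=n$ and $M/n\to0$, we
have $u_J\ge1$ for large $M$. Then, for large $M$,
\[
\psi(u_J)-\bar\psi\ge
\frac{N\gamma}n\Big(\psi(1)-\psi\big(1-\tfrac\beta2\big)\Big)
-\frac{8C(2M+1)}n\ge c_1 .
\]
Thus $\chi_J\le-c_1(\alpha+z)$ in every step, and at time $t_0$ we have
$x_Js_J\le(1+\beta)\exp(-c_1t_0)$. On the other hand,
$x_J\ge1-KM/\sqrt N=1-1/Q$. If $\tau\le KM$, then also
$s_J\ge(1+\beta)(1-1/Q)$, which contradicts the choice of $Q$. So $\tau$ moves
continuously from $0$ to beyond $KM$.

\emph{The variable $x_0$ oscillates.} Consider a point of the path with
$x_0\ge K/2$. There $s_0\le4/K\le K/4$. Call $i$ \emph{settled} if
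$|Ki-\tau|\ge K/2$; at most one index is not settled. For settled $i$,
\eqref{dual} gives $\zeta_i\ge|Ki-\tau|/2$ if $Ki>\tau$, and
$\zeta_i'\ge|Ki-\tau|/2$ if $Ki<\tau$. So $\xi_i$ is within $4/|Ki-\tau|$ of $0$
in the first case, and of $K$ in the second. These errors add up to at most
\[
2\sum_{k=0}^{M-1}\frac4{K(k+\frac12)}\le\frac{16(1+\ln M)}K\le\frac K{10}.
\]
Thus $\xi$ is within $K/10$, in the 1-norm, of a vector
$(K,\dots,K,\lambda,0,\dots,0)$ with $\lambda\in[0,K]$. Hence
$\Sigma:=\sum_i(-1)^{i+1}\xi_i$ lies in $[-K/10,\,11K/10]$. At the start all
indices are settled and $|\Sigma|\le K/10$. Since $x_0-\Sigma$ is constant, we
get $x_0\in[0.8K,\,2.2K]$. By continuity, these bounds hold on the whole path.

When $\tau=K(k+\frac12)$ with $k\in\{0,\dots,M-1\}$, all indices are settled.
Then $\Sigma$ is within $K/10$ of $0$ for even $k$, and of $K$ for odd $k$. So
the total variation of $x_0$ is at least $0.8K(M-1)$. If $\pi_1,\dots,\pi_T$ are
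the relative changes of $x_0$ in the $T$ steps of the path, then
\[
\sum_{k=1}^T|\pi_k|\ge\frac{0.8K(M-1)}{2.2K}\ge\frac{M-1}3 .
\]

\emph{Counting the steps.} The numbers $|\chi_0|$ add up to at most $Ct_0\le1$
over the path. Step $k$ multiplies $x_0s_0$ by
\[
(1+\pi_k)(1+\chi_0-\pi_k)\le1+\chi_0+\tfrac12\chi_0^2-\tfrac12\pi_k^2
\le\exp\big(\tfrac32|\chi_0|-\tfrac12\pi_k^2\big).
\]
This product starts at $1$ and ends at or above $\gamma/4$, so
$\sum_k\pi_k^2\le3+2\ln(4/\gamma)$. By the Cauchy--Schwarz inequality,
\[
T\ge\frac{(M-1)^2}{9\big(3+2\ln(4/\gamma)\big)}
=\Omega\Big(\frac n{\ln n}\Big). \qedhere
\]
\end{proof}

\end{document}
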